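# On-Policy Reinforcement Learning for Reasoning Rewards: Optimality up to a Polynomial for Every Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-training by reinforcement learning (RL) repeats a simple loop: sample responses from the current model, grade them, and refit the model. Existing analyses bound its cost on particular problem classes or through the coverage of the base model. They leave open whether deliberate exploration could be exponentially better. We compare the loop with all learning algorithms at once. Suppose that the reward is a positive semidefinite similarity to a hidden reference solution, as with exact match, unit tests and nested step-by-step credit. For every prompt distribution and every finite model class $\mathcal F$, if some algorithm reaches regret $\varepsilon$ with $n$ queries, then the loop with a least-squares critic reaches regret $5\varepsilon$ with $\mathrm{poly}(n,1/\varepsilon)\log|\mathcal F|$ queries. Under noisy grading the dependence on $n$ is cubic for approximate least squares and quadratic for exponential weights, and both exponents are sharp. For general rewards, we give a necessary and sufficient condition for on-policy posterior sampling to match the Bayes-optimal algorithm, up to a polynomial, under every prior. The condition holds for verifiers that accept several answers and for hierarchically nested Hölder rewards.

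## 1 Introduction

A reasoning model trained by RL chooses its own data. It generates the responses that it currently believes to be good and learns only from their grades. Bandit theory suggests that this is dangerous, since the most informative response may be one that no good policy would generate. Yet the method works well in practice with little or no explicit exploration.

Nishikawa and Suzuki (2026) asked when and why adapting the response distribution speeds up learning. They gave an answer for one family of nested rewards: an actor–critic with a depth curriculum, a masked update and tuned schedules attains the minimax rates for a fixed number of prompts, while fixed sampling is far slower. An answer of this kind has to be derived anew for each family. It also does not cover problems that are learnable only because easy prompts generalize to hard ones.

We ask a question that does not name the problem: *if a task can be learned at all, does the plain on-policy loop learn it?* For the standard reference-based ways of grading, the answer is yes. The reason is a symmetry. A candidate solution is both a hypothesis about the reward and a response that can be graded, and candidate $A$ predicts the same score for $B$ as $B$ predicts for $A$. If the loop fails for a long time, this symmetry forces its successive candidates to be almost equally similar to each other on almost every prompt. No query can separate such candidates. The failed run therefore supplies a lower bound against every algorithm.

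**Contributions.** Let $T$ be the budget of the loop and $n$ the budget of an arbitrary competitor.

1. **On-policy least squares competes with every algorithm.** Let $\mathfrak R(n)$ be the minimax regret of the class $\mathcal F$. For reference-graded rewards with a fixed positive noise level, the regret of the loop is at most
$$4\,\mathfrak R(n)+O\!\left(n^{-1/2}+\frac{n^3\log(|\mathcal F|T)}{T}\right)$$
for all $n$ simultaneously (Theorem 1). The loop uses no bonus, curriculum or prefix query. The result needs no coverage or eluder-dimension assumption.

2. **A characterization of learnability, and the exact price of staying on-policy.** One geometric quantity, the sunflower width, determines the sample complexity up to a polynomial and a factor $\log|\mathcal F|$ (Theorems 1 and 2). The cube is sharp for approximate least squares. Exponential weights reduce it to a square, which is optimal among learners that query only their candidate solutions. Without positive semidefiniteness the price can be exponential (Theorem 3).

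3. **A necessary and sufficient condition for general rewards.** We define a modulus that measures how much a reward family can hide from its own samples. On-policy posterior sampling is polynomially competitive under every prior exactly when this modulus is polynomial (Theorems 4 and 5). The upper bound allows any KL regularization and does not involve the size of the model class. Under the same condition, the advantage of on-policy over offline sampling is, up to polynomials, the whole advantage of adaptivity.

**Related work.** Recent guarantees for on-policy methods depend on the coverage of the base model (Huang et al., 2026; Kim et al., 2026) or exponentially on the inverse regularization strength (Wang et al., 2026). Mousavi-Hosseini and Erdogdu (2026) show that on some linear problems no learner can efficiently go beyond the support of the base model. Our guarantee applies whenever some learner can.

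The closest idea is due to Szörényi (2009). He showed that a class is learnable with polynomially many statistical queries exactly when every consistent learner is efficient, by extracting an almost equiangular family from a long run. That argument corresponds to a single prompt on which every query is answered to high accuracy. Here a prompt may never recur, each grade is one noisy bit, and the competitor tailors its query to the prompt. The family must then be equiangular on most prompts separately, which needs a different argument. Appendix A gives further comparisons and credits.

## 2 Problem Setting

We describe the rewards, the objective and the feedback in turn.

### 2.1 Reference-Graded Rewards

Prompts come from a countable set $\mathcal X$ with distribution $\nu$. Until Section 5, the response set $\mathcal Y$ is finite, with $|\mathcal Y|\ge2$. It may be exponentially large.

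**Definition 1 (Reference-graded reward).** A *similarity* is a family of symmetric positive semidefinite kernels $k_x:\mathcal Y\times\mathcal Y\to[0,1]$ with $k_x(y,y)=1$. A *solver* is a map $z:\mathcal X\to\mathcal Y$. The reward graded against $z$ is $f_z(x,y)=k_x(y,z(x))$.

**Assumption 1.** The true reward is $f^\star=f_{z^\star}$ for a known similarity and an unknown solver $z^\star$.

**Remark.** For any map $\psi$, the kernel $\mathbf 1\{\psi(y)=\psi(z)\}$ is a similarity. This covers agreement of final answers and agreement of program outputs on a test, so many different responses can be correct. Convex combinations of similarities give partial credit. Products are also similarities, and they let one criterion count only when another is met. In particular, the nested reward
$$k(y,z)=\sum_{h=1}^Hc_h\,\mathbf 1\{y_{1:h}=z_{1:h}\},\qquad c_h\ge0,\quad\sum_hc_h=1,\tag{1}$$
is a similarity. So is the cosine similarity of embeddings, rescaled to $[0,1]$.

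### 2.2 RL Post-Training as Reward Maximization

For a base model $\mu$ and $\rho\ge0$, the value and the regret of a policy $\pi$ are
$$J_\rho(\pi;f)=\mathbb E_{x\sim\nu}\Big[\mathbb E_{y\sim\pi(\cdot|x)}f(x,y)-\rho\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\mu(\cdot|x)\big)\Big],$$
$$\mathrm{Reg}_\rho(\pi;f)=\sup_{\pi'}J_\rho(\pi';f)-J_\rho(\pi;f).$$

In Sections 3 and 4, $\mu$ has full support and $L_\mu=\sup_{x,y}\log(1/\mu(y|x))<\infty$. There we study $\mathrm{Reg}=\mathrm{Reg}_0=1-J_0$. It differs from $\mathrm{Reg}_\rho$ by at most $\rho L_\mu$, so the results also apply under weak regularization. Section 5 treats every $\rho$.

### 2.3 Reward Oracle and Learning Protocol

In round $t$ the learner receives an independent prompt $X_t\sim\nu$ and submits one complete response $Y_t$. It observes a grade $R_t\in\{0,1\}$ with conditional mean
$$\eta+(1-2\eta)f^\star(X_t,Y_t).$$
The known number $\eta\in[0,1/4]$ is the probability that the verdict is flipped. The variable $Z_t=(R_t-\eta)/(1-2\eta)$ is unbiased for the reward. After its last round the learner outputs a policy.

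## 3 On-Policy Least Squares Competes with Every Algorithm

### 3.1 Critic Class and Sunflowers

The critic class $\mathcal F$ is any finite set of rewards $f_z$. For example, $z$ may range over Transformers with finite-precision weights, and $\log|\mathcal F|$ is then at most the number of stored bits. Such a critic solves the prompt and compares the response with its own solution. Define
$$\varepsilon_{\rm app}=\min_{f_z\in\mathcal F}\mathrm{Reg}(z;f^\star),\qquad\mathfrak R(n)=\inf_{\mathcal A}\max_{f\in\mathcal F}\mathbb E_{f,\mathcal A}\,\mathrm{Reg}(\hat\pi;f).$$
The infimum is over all algorithms with $n$ queries. They know $\nu$ and $\mathcal F$, may query any response, and may output any policy.

Write $k_x(y,y')=\langle\phi_x(y),\phi_x(y')\rangle$ with unit vectors $\phi_x(y)$, and put $\theta_f(x)=\phi_x(z(x))$ for $f=f_z$. For a distribution $p$ on $\mathcal F$, let $m_p(x)$ and $\Sigma_p(x)$ be the mean and covariance of $\theta_f(x)$ under $f\sim p$. Matrix norms are operator norms.

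**Definition 2 (Sunflower width).** A distribution $p$ is a *$\delta$-sunflower* if $\mathbb E_x\|\Sigma_p(x)\|\le\delta$. The *sunflower width* of $\mathcal F$ is
$$w(\delta)=\sup\big\{1-\mathbb E_x\|m_p(x)\|^2:\ p\text{ is a }\delta\text{-sunflower}\big\}.$$

To interpret this, draw two solvers independently from $p$. Their similarity on $x$ has mean $\|m_p\|^2$ and variance $\operatorname{tr}\Sigma_p^2+2m_p^\top\Sigma_pm_p$. The variance lies between $\|\Sigma_p\|^2$ and $2\|\Sigma_p\|$. Thus the members of a sunflower are almost equally similar to each other, and the width is their average dissimilarity. They share a common core and differ in unrelated directions. For exact match, this means that on most prompts either nearly all members agree or no answer is popular.

### 3.2 Algorithm

**Algorithm 1 (On-policy actor–critic).** For $t=1,\dots,T$:

1. **Critic.** Choose any $f_t\in\mathcal F$ with $\mathcal L_t(f_t)\le\min_{f\in\mathcal F}\mathcal L_t(f)+\tau$, where $\mathcal L_t(f)=\sum_{i<t}(f(X_i,Y_i)-Z_i)^2$.
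2. **Actor.** Set $\pi_t(y|x)\propto\mu(y|x)\exp(f_t(x,y)/\vartheta_t)$.
3. **Collect.** Receive $X_t$, draw $Y_t\sim\pi_t(\cdot|X_t)$ and observe the grade.

Return $\hat\pi=\frac1T\sum_t\pi_t$.

The tolerance $\tau\ge0$ allows inexact minimization. Any temperatures $0\le\vartheta_t\le1/(tL_\mu)$ may be used, where $\vartheta_t=0$ means submitting the critic's own solution.

**Exponential weights.** In this variant, step 1 draws $f_t$ from $p_t(f)\propto p_1(f)\exp(-\mathcal L_t(f)/4)$, for a fixed distribution $p_1$ on $\mathcal F$.

### 3.3 Regret Upper Bound

**Theorem 1.** Let Assumption 1 hold and $T\ge2$. Put $\Lambda=\tau+\log(|\mathcal F|T)+T\varepsilon_{\rm app}$. There is an absolute constant $C$ such that the following hold for every $\delta\in(0,1]$ and $n\ge1$.

(a) Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Reg}(\hat\pi;f^\star)\le w(\delta)+C\sqrt\delta+\frac{C\Lambda}{\delta^3T},\tag{2}$$
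$$\mathbb E\,\mathrm{Reg}(\hat\pi;f^\star)\le4\mathfrak R(n)+\frac C{\sqrt n}+\frac{C\Lambda}{T}\min\{n/\eta,\,n^2\}^3.\tag{3}$$

(b) If $f^\star\in\mathcal F$, the exponential-weights variant satisfies (2) and (3) with the exponent $3$ replaced by $2$ and $\Lambda$ replaced by $\log(T/p_1(f^\star))$.

Suppose that $f^\star\in\mathcal F$, that $\tau=O(\log(|\mathcal F|T))$, and that $\eta>0$ is fixed. If any algorithm reaches regret $\varepsilon$ on $\mathcal F$ with $n$ queries, then Algorithm 1 reaches regret $5\varepsilon$ with
$$T=\widetilde O\big((n+\varepsilon^{-2})^3\,\varepsilon^{-1}\log|\mathcal F|\big).$$
It does not need to know $n$ or $\varepsilon$. Since $\hat\pi$ averages the actors, the bounds also control the regret incurred during training.

On specific rewards the same algorithm can do much better than the general cubic bound.

**Proposition 1 (Nested rewards).** Consider (1) over an alphabet of size $A$, with $c_h\propto h^{-\gamma}$ and $\gamma>1$. For every $H$, $\nu$ and $\mathcal F$, Algorithm 1 satisfies
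$$\mathbb E\,\mathrm{Reg}(\hat\pi;f^\star)\le C_\gamma\,(A\Lambda/T)^{\frac{\gamma-1}{2\gamma+1}}.$$

This is the exponent that Nishikawa and Suzuki obtain for their nested class under weak regularization. Here it is reached with no curriculum and no knowledge of $\gamma$.

**Proof sketch.** The proofs are in Appendix C. The argument for (2) has three steps.

First, least squares makes each critic accurate on the responses of earlier critics. With $\theta_t=\theta_{f_t}$ and $\theta^\star=\theta_{f^\star}$,
$$\mathbb E_x\sum_{i<t}\langle\theta_i,\theta_t-\theta^\star\rangle^2\lesssim\Lambda.$$

Second, on each prompt let $P_t$ be a regularized projection onto the span of $\theta_1,\dots,\theta_t$. The inequality above shows that $\theta_t$ is close to $P_{t-1}\theta^\star+u_t$, where the vectors $u_t$ are nearly orthogonal. The vector $P_{t-1}\theta^\star$ is the part of the true solution that has already been resolved.

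Third, the matrices $P_t$ increase and are bounded by the identity. The resolved part can therefore move appreciably in only a few blocks of rounds, even after averaging over prompts. In every other block it is a common core, and the critics of that block form a sunflower. Their regret is essentially at most its width.

## 4 Minimax Lower Bound and the Price of Staying On-Policy

A sunflower obstructs every algorithm.

**Theorem 2.** For every $n\ge1$, with $\delta_n=\max\{\eta/(8n),\,1/(16n^2)\}$,
$$\mathfrak R(n)\ge\tfrac14w(\delta_n)-\sqrt{\delta_n}.$$

Together with (2), this shows that a class of polynomial description length is learnable with polynomially many queries exactly when its sunflower width is small at some inverse-polynomial scale.

Call a learner *proper* if each response it queries is the solution of some member of $\mathcal F$. Its output is unrestricted. Both variants of Algorithm 1 are proper at temperature zero.

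**Theorem 3.** Let $\eta=1/4$. For every sufficiently large power of two $N$, there is a single-prompt problem as in Definition 1 with $\log|\mathcal F|=O(\log N)$ and $\mathfrak R(n)\le1/N$ for some $n=O(N\log^3N)$, such that:

(a) every proper learner with $T\le N^2/64$ queries has worst-case expected regret at least $1/2$;

(b) for $T=N^3$ and $\tau=5\log(|\mathcal F|T)$, some implementation of Algorithm 1 has expected regret at least $3/8$ on some $f^\star\in\mathcal F$.

(c) Moreover, replace positive semidefiniteness by the requirement that $1-k$ be a metric. Then for every $b\ge2$ there is a problem with $|\mathcal F|=2^b$ on which $O(b\log b)$ queries give regret $1/b$. Every proper learner with at most $2^{b-2}$ queries has worst-case expected regret at least $1/2$ on it.

The proofs are in Appendix D. The table gives the worst-case budget needed to match an $n$-query competitor under noisy grading. It omits logarithms, $\log|\mathcal F|$ and the dependence on the accuracy.

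| Learner | Lower bound | Upper bound |
|---|---|---|
| Least squares with logarithmic tolerance | $n^3$ | $n^3$ |
| Best proper learner | $n^2$ | $n^2$ (exponential weights) |

## 5 General Rewards: When On-Policy Exploration Is Enough

Theorem 1 compares worst cases, so it is uninformative when $\mathcal F$ contains an unlearnable part. We now drop Assumption 1, allow any $\rho\ge0$, and compare algorithms under an arbitrary prior on $f^\star$. The prior may tie different prompts together in any way.

For each prompt $x$, the response set is now a compact metric space, which may depend on $x$. The function $f^\star(x,\cdot)$ belongs to a totally bounded family $\mathcal G_x$ of continuous functions with values in $[0,1]$. A *decoding rule* assigns to each $g\in\mathcal G_x$ a response distribution $q_g$, such as a maximizer or a Gibbs policy. Let $\mathcal N(\xi)$ bound the sup-norm $\xi$-covering number of every $\mathcal G_x$. This measures the complexity of a single prompt.

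**Algorithm 2 (On-policy posterior sampling).** In round $t$, draw $f_t$ from the posterior and sample $Y_t\sim q_{f_t(X_t,\cdot)}$. After $T$ rounds, return a maximizer of $J_\rho(\cdot;\bar f_T)$, where $\bar f_T$ is the posterior mean. For $\rho>0$ this is the Gibbs policy of $\bar f_T$.

The *offline* version draws every $f_t$ from the prior, so its responses come from a fixed distribution. Write $\mathfrak B_{\rm on}(T)$ and $\mathfrak B_{\rm off}(T)$ for the prior-averaged regrets of the two versions. Let $\mathfrak B_{\rm ad}(n)$ be the smallest such regret over all $n$-query algorithms. Let $\mathfrak B_{\rm na}(n)$ be the smallest over algorithms whose queries do not depend on past grades.

**Definition 3 (Hiding modulus).** For distributions $P_+,P_-$ on one family $\mathcal G_x$, put
$$\bar g_\pm=\mathbb E_{P_\pm}g,\qquad\bar q=\tfrac12\big(\mathbb E_{P_+}q_g+\mathbb E_{P_-}q_g\big).$$
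With the supremum taken over $x$, $P_+$ and $P_-$, the *hiding modulus* is
$$\omega(s)=\sup\big\{\|\bar g_+-\bar g_-\|_\infty:\ \|\bar g_+-\bar g_-\|_{L^2(\bar q)}\le s\big\}.$$

A small modulus means that two populations of rewards that look alike on their own samples look alike everywhere.

**Theorem 4.** For every prior, every $\rho\ge0$, all $n,T\ge1$, and every $\xi\ge0$ with $\mathcal N(\xi)<\infty$,
$$\mathfrak B_{\rm on}(T)\le\mathfrak B_{\rm ad}(n)+\Gamma,\qquad\mathfrak B_{\rm off}(T)\le\mathfrak B_{\rm na}(n)+\Gamma,$$
where
$$\Gamma=6n\xi+4n\,\omega\Big(\sqrt{2n\log\mathcal N(\xi)/T}\Big).$$

**Theorem 5.** Let a family $\mathcal G$ with decoding rule $q$ satisfy $\omega(s)>a>0$ for some $s\in(0,1/16]$, and let $\rho=0$. There is a prior on a problem made of prompts with rewards in $\mathcal G$ and one exact-match prompt with $2^{\lceil\log_2(1/s)\rceil}$ answers, such that
$$\mathfrak B_{\rm on}(T)\ge\mathfrak B_{\rm ad}(n)+\tfrac14\qquad\text{for all }T\le\frac1{16s},\quad n\ge Ca^{-2}\log^2(1/s).$$

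Call $(\mathcal G,q)$ *polynomially competitive* if there is a constant $C$ with the following property. For all $b,n\ge1$, all $\varepsilon\in(0,1]$, and every prior whose prompts have rewards in $\mathcal G$ or are exact-match with at most $2^b$ answers,
$$T\ge(2bn/\varepsilon)^C\quad\Longrightarrow\quad\mathfrak B_{\rm on}(T)\le\mathfrak B_{\rm ad}(n)+\varepsilon.$$

**Corollary 1.** Suppose that $\log\mathcal N(\xi)$ is bounded by a polynomial in $1/\xi$. Then $(\mathcal G,q)$ is polynomially competitive if and only if $\omega(s)\le C's^\kappa$ for some $C',\kappa>0$.

The next proposition verifies the condition in two cases.

**Proposition 2.**

(a) Suppose that each reward has the form $g=\sum_ja_jk(\cdot,z_j)$, with a similarity $k$, between $1$ and $r$ terms, and $|a_j|\le1$. If $q_g$ is uniform on the $z_j$, then $\omega(s)\le\sqrt{2rs}$.

(b) Let $\mathcal G$ be the hierarchically nested Hölder class of Nishikawa and Suzuki (2026), rescaled to $[0,1]$. Let $q_g$ keep the optimal prefix of depth $h$ with probability $1/((h+1)(h+2))$ and complete it uniformly. Then $\omega(s)\le Cs^\kappa$ and $\log\mathcal N(\xi)\le C\xi^{-C}$ for $\xi\in(0,1]$. The constants $C,\kappa>0$ depend only on the parameters of the class.

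For reference-graded rewards, taking $r=1$ and $\xi=0$ gives, under every prior,
$$\mathfrak B_{\rm on}(T)\le\mathfrak B_{\rm ad}(n)+7\big(n^5\log|\mathcal Y|/T\big)^{1/4}.$$
Only the response length appears, however large the model is.

**When adapting helps.** Under the condition of Corollary 1, on-policy sampling is polynomially equivalent to the best adaptive algorithm. Offline sampling is polynomially equivalent to the best nonadaptive one. On-policy RL therefore gains more than a polynomial factor over offline reward modeling exactly when some form of adaptivity does.

**The role of diversity.** Part (a) covers verifiers that accept up to $r$ inequivalent answers, provided that decoding spreads over all of them. This proviso is needed. Suppose that two rewards accept $\{y_0,y_1\}$ and $\{y_0,y_2\}$, and both are decoded as $y_0$. Then $\omega(0)=1$, and Theorem 5 gives an exponential loss.

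## 6 Conclusion

When responses are graded by a positive semidefinite similarity to a reference, no exploration scheme improves the worst-case query count of on-policy least squares by more than a polynomial and a factor $\log|\mathcal F|$. Sunflowers are the only obstruction, and a stalled run exhibits one. For general rewards, the hiding modulus decides whether the analogous statement holds for posterior sampling under every prior.

**Limitations and future work.** The results count queries. They assume access to near-minimizers of the squared loss or to posterior samples, and they do not analyze gradient methods. The least-squares theorem needs Assumption 1 and weak regularization. The general theorem needs the correct prior, and its exponents are not claimed to be sharp. In particular, it gives a polynomial comparison on the class of Nishikawa and Suzuki but does not recover their exact rates. Whether exact least squares, with $\tau=0$, can need a cubic budget remains open.

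## A Additional Related Work

**Statistical queries.** Nearly orthogonal families as obstructions to learning go back to Blum et al. (1994). Szörényi (2009) obtains his family by applying the pigeonhole principle to the scalar answers of the queries. With many prompts, the answer to a query becomes a function of the prompt, and averaging it loses too much. For example, parity functions are equiangular on average over the prompt, yet few examples suffice to learn them. Lemma 5 replaces the pigeonhole step by a monotone matrix argument.

**Greedy and optimistic learning.** Slivkins et al. (2025) characterize when greedy play has sublinear regret in finite structured bandits. Their bounds for finite problems grow with the numbers of actions and contexts. Under Assumption 1 every critic predicts optimal value one, so greedy play is automatically optimistic and eluder-dimension bounds apply (Russo and Van Roy, 2013). Such bounds give no comparison with the minimax cost of the same class, and optimism can be suboptimal (Rajaraman et al., 2024). The lower bound of Xie et al. (2025) for passive exploration concerns a fixed temperature, whereas Algorithm 1 anneals. The coverage lower bound of Foster et al. (2025) concerns computation.

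**Other characterizations.** Hanneke et al. (2026) determine the distribution-free sample complexity of exact-match feedback with a dedicated list-learning algorithm. Our comparison holds for each prompt distribution. The decision-estimation coefficient (Foster et al., 2021) covers general classes through a minimax choice of queries. We use its device of comparing with an averaged model in Theorem 2.

**Posterior sampling.** Algorithm 2 is Thompson sampling (Thompson, 1933). Its information-theoretic analysis and its failure in the presence of revealing actions are due to Russo and Van Roy (2016, 2018). Our lower bounds build on such actions. Sellke and Valiant (2026) prove a competitive guarantee for the number of mistakes with independent arms. The choice of a low-information round in Appendix E follows the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The identity behind Proposition 2(a) is the one defining the maximum mean discrepancy (Gretton et al., 2012).

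## B Common Preliminaries and Tools

The constant $C$ may change from line to line. We suppress the argument $x$ of vectors and matrices. In Appendices B and C, $\mathrm{Reg}(\pi)$ means $\mathrm{Reg}(\pi;f^\star)$. The tools in this section are standard; for the squared-loss estimates see, for example, Zhang (2022).

**Lemma 1 (Change of measure).** Let $\mathbb P_f$ and $\mathbb P_{f_0}$ be the laws of the transcript and output of an $n$-query algorithm under rewards $f,f_0$ with values in $[0,1]$. Put $d_t=(f-f_0)(X_t,Y_t)$. Then
$$\mathrm{TV}(\mathbb P_{f_0},\mathbb P_f)\le\mathbb E_{f_0}\sum_t|d_t|,\qquad\mathrm{TV}(\mathbb P_{f_0},\mathbb P_f)^2\le\frac1{2\eta}\,\mathbb E_{f_0}\sum_td_t^2\quad(\eta>0).$$

*Proof.* Couple the two runs with the same prompts and internal randomness, and generate their grades from the same uniform variables. The first disagreement occurs in round $t$ with probability at most $\mathbb E_{f_0}|d_t|$. This gives the first bound.

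The KL divergence between Bernoulli laws with means $u,v$ is at most $(u-v)^2/(v(1-v))$. For the grade in round $t$ this is at most $d_t^2/\eta$. The chain rule and Pinsker's inequality give the second bound. ∎

For a policy $\pi$, define
$$e_\pi(f)=\mathbb E_{x\sim\nu,\,y\sim\pi(\cdot|x)}(f-f^\star)^2,\qquad\Delta_t(f)=(f(X_t,Y_t)-Z_t)^2-(f^\star(X_t,Y_t)-Z_t)^2.$$

**Lemma 2 (Squared loss).** Suppose that $Y_t\sim\pi(\cdot|X_t)$ given the past. Then, conditionally on the past, every fixed $f$ with values in $[0,1]$ satisfies
$$\mathbb E\exp(-\Delta_t(f)/4)\le\exp(-e_\pi(f)/9),\qquad\mathbb E\exp(\Delta_t(f)/4)\le\exp(e_\pi(f)/2).$$

*Proof.* Put $d=(f-f^\star)(X_t,Y_t)$ and $\zeta_t=Z_t-f^\star(X_t,Y_t)$. Then $\Delta_t(f)=d^2-2d\zeta_t$. Given $(X_t,Y_t)$, the noise $\zeta_t$ is centered and lies in an interval of length at most $2$. Hoeffding's lemma gives $\mathbb E e^{u\zeta_t}\le e^{u^2/2}$.

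Given $(X_t,Y_t)$, the two expectations are therefore at most $e^{-d^2/8}\le1-d^2/9$ and $e^{3d^2/8}\le1+d^2/2$, since $|d|\le1$. Average over $(X_t,Y_t)$. ∎

**Lemma 3 (Actor).** Let $\pi$ be the actor built from $f\in\mathcal F$ in round $t$. For every $f'\in\mathcal F$,
$$\mathrm{Reg}(\pi)\le1-\mathbb E_x\langle\theta_f,\theta^\star\rangle+\sqrt{2/t},\qquad\mathbb E_x\langle\theta_f,\theta_{f'}-\theta^\star\rangle^2\le2e_\pi(f')+8/t.$$

*Proof.* Fix $x$ and let $Y\sim\pi(\cdot|x)$. The actor maximizes $\mathbb E f-\vartheta_t\mathrm{KL}(\cdot\|\mu)$. Comparing with the point mass at the critic's solution gives $\mathbb E f(x,Y)\ge1-\vartheta_tL_\mu\ge1-1/t$. Hence
$$\mathbb E\|\phi_x(Y)-\theta_f\|^2=2-2\,\mathbb Ef(x,Y)\le2/t.$$
Both claims follow by writing $\theta_f=\phi_x(Y)+(\theta_f-\phi_x(Y))$ and applying Cauchy–Schwarz. The second also uses $\|\theta_{f'}-\theta^\star\|^2\le2$. ∎

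## C Proofs for Section 3

**Proof strategy.** Lemma 4 contains all the probability needed for part (a). Lemma 5 is deterministic and converts its conclusion into sunflowers. Its regularized matrices are those of linear-bandit analysis (Abbasi-Yadkori et al., 2011). We use their monotonicity and no determinant bound, so the dimension never enters.

### C.1 Accuracy on Earlier Responses

**Lemma 4.** There is an absolute constant $C_0\ge2$ such that, with probability at least $1-2/T$, Algorithm 1 satisfies
$$\mathbb E_x\sum_{i<t}\langle\theta_i,\theta_t-\theta^\star\rangle^2\le\Lambda_0:=C_0\Lambda\qquad\text{for all }t\le T.\tag{4}$$

*Proof.* By Lemma 2, $\exp\sum_{i<t}\big(e_{\pi_i}(f)/9-\Delta_i(f)/4\big)$ is a nonnegative supermartingale for each fixed $f$. Apply Ville's maximal inequality and a union bound. With probability at least $1-1/T$, for all $f\in\mathcal F$ and $t\le T$,
$$\sum_{i<t}e_{\pi_i}(f)\le\frac94\sum_{i<t}\Delta_i(f)+9\log(|\mathcal F|T).$$

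Let $f^\circ$ attain $\varepsilon_{\rm app}$. Every policy has $e_\pi(f^\circ)\le\mathbb E_x\|\theta_{f^\circ}-\theta^\star\|^2=2\varepsilon_{\rm app}$. The second bound of Lemma 2 and Ville's inequality give, with probability at least $1-1/T$,
$$\sum_{i<t}\Delta_i(f^\circ)\le4T\varepsilon_{\rm app}+4\log T\qquad\text{for all }t\le T.$$

The choice of $f_t$ ensures $\sum_{i<t}\Delta_i(f_t)\le\sum_{i<t}\Delta_i(f^\circ)+\tau$. On both events, therefore, $\sum_{i<t}e_{\pi_i}(f_t)\le C\Lambda$. Now apply Lemma 3 to each $i<t$ and use $\sum_{i\le T}8/i\le C\log T$. ∎

### C.2 The Sunflower Lemma

**Lemma 5.** Let $\theta^\star,\theta_1,\dots,\theta_T$ be unit-vector-valued functions of $x$ that satisfy (4) with $\Lambda_0\ge1$. Fix $\delta\in(0,1]$. Split the rounds into consecutive blocks of length $B=\lceil\Lambda_0/\delta^2\rceil$ and a shorter remainder. For all but at most $1/\delta$ of the full blocks, the mean $m$ and covariance $\Sigma$ of the vectors $\theta_t$ in the block satisfy
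$$\mathbb E_x\|\Sigma\|\le9\delta,\qquad1-\mathbb E_x\langle m,\theta^\star\rangle\le1-\mathbb E_x\|m\|^2+7\sqrt\delta.$$

*Proof.*

*Regularized projections.* Let $\lambda=\Lambda_0/\delta\ge1$. For each $x$, define
$$M_t=\sum_{i\le t}\theta_i\theta_i^\top,\qquad A_t=\lambda I+M_t,\qquad P_t=I-\lambda A_t^{-1}.$$
Then $0=P_0\preceq P_1\preceq\dots\preceq I$.

For $a\ge0$ we have $a^2/(a+\lambda)^2\le a/(4\lambda)$, so $P_s^2\preceq M_s/(4\lambda)$. For $s<t$, (4) now gives
$$\mathbb E_x\|P_s(\theta_t-\theta^\star)\|^2\le\frac{\Lambda_0}{4\lambda}=\frac\delta4.\tag{5}$$

Put $u_t=(I-P_{t-1})\theta_t=\lambda A_{t-1}^{-1}\theta_t$. The Sherman–Morrison formula and $\theta_t^\top A_{t-1}^{-1}\theta_t\le1/\lambda\le1$ give
$$u_tu_t^\top=\lambda\big(1+\theta_t^\top A_{t-1}^{-1}\theta_t\big)(P_t-P_{t-1})\preceq2\lambda(P_t-P_{t-1}).\tag{6}$$

*Good blocks.* Call the block $\{s+1,\dots,s+B\}$ good if
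$$\mathbb E_x\langle\theta^\star,(P_{s+B}-P_s)\theta^\star\rangle\le\delta.$$
These quantities are nonnegative, and their sum over the blocks is at most $1$. Hence at most $1/\delta$ blocks are not good.

*Decomposition.* Fix a good block and put $c=P_s\theta^\star$. For $t$ in the block,
$$\theta_t-c=u_t+r_t,\qquad r_t=P_{t-1}(\theta_t-\theta^\star)+(P_{t-1}-P_s)\theta^\star.$$
Since $0\preceq P_{t-1}-P_s\preceq I$, we have $(P_{t-1}-P_s)^2\preceq P_{t-1}-P_s\preceq P_{s+B}-P_s$. Together with (5), this yields
$$\mathbb E_x\|r_t\|^2\le\big(\sqrt\delta/2+\sqrt\delta\big)^2=9\delta/4.$$
Summing (6) over the block gives $\frac1B\sum_tu_tu_t^\top\preceq(2\lambda/B)I\preceq2\delta I$.

*Covariance.* Let
$$S=\frac1B\sum_t(\theta_t-c)(\theta_t-c)^\top=\Sigma+(m-c)(m-c)^\top.$$
The inequality $(u+r)(u+r)^\top\preceq2uu^\top+2rr^\top$ gives $\mathbb E_x\|S\|\le4\delta+9\delta/2\le9\delta$. Thus both $\mathbb E_x\|\Sigma\|$ and $\mathbb E_x\|m-c\|^2$ are at most $9\delta$.

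*Regret.* Since $P_s$ is symmetric,
$$\|m\|^2-\langle m,\theta^\star\rangle=\langle m-c,m-\theta^\star\rangle+\frac1B\sum_t\langle\theta^\star,P_s(\theta_t-\theta^\star)\rangle.$$
The first term has expectation at most $2\cdot3\sqrt\delta$. The second has expectation at most $\sqrt\delta/2$, by (5). ∎

### C.3 Proof of Theorem 1

*Part (a).* On the event of Lemma 4, apply Lemma 5 with $\delta/9$ in place of $\delta$. The empirical distribution of the critics in a good block is then a $\delta$-sunflower. The block average of $1-\mathbb E_x\langle\theta_t,\theta^\star\rangle$ is therefore at most $w(\delta)+3\sqrt\delta$.

At most $(9/\delta+1)B\le C\Lambda/\delta^3$ rounds lie outside the good blocks, and each contributes at most $1$. By Lemma 3, passing from the critics' solutions to the actors adds at most
$$\frac1T\sum_t\sqrt{2/t}\le\frac3{\sqrt T}\le C\Big(\delta+\frac1{\delta T}\Big).$$
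The failure event adds at most $2/T$. This proves (2). For (3), take $\delta=\delta_n\le1/n$ and use Theorem 2, which is proved independently in Appendix D.

*Part (b).* Given the past observations, $Y_t$ is drawn from the mixture $\bar\pi_t$ of the actors of $f\sim p_t$. Let
$$W_t=\sum_fp_1(f)\exp\Big(-\frac14\sum_{i\le t}\Delta_i(f)\Big).$$
Then $W_0=1$ and $W_T\ge p_1(f^\star)$. Jensen's inequality and Lemma 2 give
$$\mathbb E\big[\log(W_t/W_{t-1})\mid\text{past}\big]\le\log\mathbb E_{f\sim p_t}\mathbb E\big[e^{-\Delta_t(f)/4}\mid\text{past}\big]\le-\tfrac19\,\mathbb E_{f\sim p_t}e_{\bar\pi_t}(f).$$
The last step uses the bound $1-e_{\bar\pi_t}(f)/9$ from the proof of that lemma.

Define $s_t=\mathbb E_{f,f'\sim p_t}\mathbb E_x\langle\theta_f,\theta_{f'}-\theta^\star\rangle^2$, with $f,f'$ independent. Summing over $t$ and using Lemma 3 gives
$$\mathbb E\sum_ts_t\le C\log(T/p_1(f^\star)).$$

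With $m=m_{p_t}$ and $\Sigma=\Sigma_{p_t}$,
$$s_t=\mathbb E_x\operatorname{tr}\Big[(\Sigma+mm^\top)\big(\Sigma+(m-\theta^\star)(m-\theta^\star)^\top\big)\Big]\ge\mathbb E_x\big[\|\Sigma\|^2+\langle m,m-\theta^\star\rangle^2\big].$$
If $s_t\le\delta^2$, then $p_t$ is a $\delta$-sunflower and $1-\mathbb E_x\langle m,\theta^\star\rangle\le w(\delta)+\delta$. The expected number of other rounds is at most $C\log(T/p_1(f^\star))/\delta^2$. We conclude as in part (a). ∎

### C.4 Proof of Proposition 1

We may assume $T\ge A\Lambda$, and we work on the event (4). Fix $x$. Say that the solution of a critic has type $(h,\sigma)$ if it first differs from $z^\star(x)$ at position $h$ and has token $\sigma$ there. Let $N_{h,\sigma}(x)$ count the rounds of this type.

If rounds $i<t$ have the same type $(h,\sigma)$, their solutions share the first $h$ tokens. Hence $\langle\theta_i,\theta_t-\theta^\star\rangle\ge c_h$. Summing (4) over $t$ gives
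$$\mathbb E_x\sum_{h,\sigma}c_h^2N_{h,\sigma}(N_{h,\sigma}-1)\le2T\Lambda_0.$$

A solution of type $(h,\sigma)$ loses $\sum_{j\ge h}c_j\le\min\{1,C_\gamma hc_h\}$. Split the types at a depth $K$. For $h\le K$, use $N\le1+\sqrt{N(N-1)}$ and Cauchy–Schwarz. The total loss of the $T$ solutions, averaged over $x$, is at most
$$C_\gamma TK^{1-\gamma}+AK+C_\gamma\sqrt{AK^3T\Lambda}.$$
Take $K=\lceil(T/(A\Lambda))^{1/(2\gamma+1)}\rceil$ and divide by $T$. The actor term $3/\sqrt T$ and the failure probability $2/T$ are of lower order. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 2

Let $p$ be a $\delta_n$-sunflower. Put $D=1-\mathbb E_x\|m_p\|^2$ and $\bar f=\mathbb E_pf$. Every response satisfies
$$\mathrm{Var}_{f\sim p}f(x,y)=\phi_x(y)^\top\Sigma_p(x)\phi_x(y)\le\|\Sigma_p(x)\|.\tag{7}$$

*Information.* Each prompt has law $\nu$, and the run under $\bar f$ does not depend on $f$. Lemma 1, (7) and Jensen's inequality give
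$$\mathbb E_{f\sim p}\mathrm{TV}(\mathbb P_{\bar f},\mathbb P_f)\le\min\Big\{n\sqrt{\delta_n},\ \sqrt{n\delta_n/(2\eta)}\Big\}\le\frac14.$$

*Regret.* Fix a policy $\pi$. Under $f\sim p$, its regret has mean at least $1-\mathbb E_x\|m_p\|\ge D/2$. By (7) and Jensen's inequality, its variance is at most $\delta_n$. Chebyshev's inequality gives $\mathrm{Reg}(\pi;f)\ge D/2-2\sqrt{\delta_n}$ with probability at least $3/4$.

This event therefore has probability at least $3/4$ when $\pi$ is the output under $\bar f$. It has probability at least $1/2$ when $\pi$ is the output under $f$. Regret is nonnegative, so $\mathfrak R(n)\ge D/4-\sqrt{\delta_n}$. Take the supremum over $p$. ∎

### D.2 Proof of Theorem 3

*The family.* Let $b=2\log_2N$. Take orthonormal vectors $e_*$, $e_j$, $e_{j,s}$ and $e_{j,l,v}$, indexed by $j\in[N]$, $s\in\{0,1\}^b$, $l\in[b]$ and $v\in\{0,1\}$. Define the unit vectors
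$$\theta_{j,s}=\frac1{\sqrt{4N}}\sum_{i\le j}e_i+\frac1{\sqrt{Nb}}\sum_{l\le b}e_{j,l,s_l}+\sqrt{1-\frac j{4N}-\frac1N}\;e_{j,s},$$
$$\theta_*=\frac1{\sqrt{4N}}\sum_{i\le N}e_i+\frac{\sqrt3}2e_*.$$
These $N^3+1$ vectors are the solutions of the members of $\mathcal F$. The responses are these vectors together with the probes $e_j$ and $e_{j,l,1}$. The similarity is the inner product, which lies in $[0,1]$.

*An efficient learner.* Querying $\theta_*$ gives reward $1$ if it is the truth and at most $1/4$ otherwise. Under $\theta_{j,s}$, the probe $e_i$ has reward $\mathbf 1\{i\le j\}/\sqrt{4N}$, so bisection finds $j$. The probe $e_{j,l,1}$ then has reward $s_l/\sqrt{Nb}$.

This procedure makes $O(\log N)$ binary tests, each with gap at least $1/\sqrt{Nb}$. By Hoeffding's inequality, $O(Nb\log N)$ queries make one test fail with probability at most $N^{-2}$. Hence $O(N\log^3N)$ queries give regret at most $1/N$.

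*Part (a).* Let the truth be $\theta_{1,s}$ with $s$ uniform, and compare with the reward $f_0(y)=\langle y,e_1\rangle/\sqrt{4N}$. At a proper query other than $\theta_{1,s}$ itself, the two rewards differ by at most $1/N$. Since $2^b=N^2$, the squared difference at any fixed proper query averages at most $2/N^2$ over $s$. By Lemma 1, the average total variation is at most $\sqrt{4T/N^2}\le1/4$.

The mean of the vectors $\theta_{1,s}$ has squared norm at most $1/(4N)+1/N+1/N^2\le1/16$. Any fixed policy thus has average regret at least $3/4$. The learner has average regret at least $3/4-1/4$.

*Part (b).* Let the truth be $\theta_*$ and let $\vartheta_t=0$. Consider the run that plays all the $\theta_{j,s}$ in order of increasing $j$. Each round has regret $1-j/(4N)\ge3/4$.

If $\theta_{j',s'}$ precedes $\theta_{j,s}$, then $\langle\theta_{j',s'},\theta_{j,s}-\theta_*\rangle$ equals $0$ for $j'<j$ and lies in $[0,1/N]$ for $j'=j$. The squared errors of $f_t$ at earlier queries therefore sum to at most $1$. These errors are deterministic. A sub-Gaussian tail bound and a union bound give, with probability at least $3/4$,
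$$\mathcal L_t(f_t)-\mathcal L_t(f^\star)\le1+2\sqrt{2\log(4T)}\qquad\text{for all }t\le T.$$
Lemma 2 and Ville's inequality give, with probability at least $3/4$,
$$\mathcal L_t(f^\star)-\mathcal L_t(f)\le4\log(4|\mathcal F|)\qquad\text{for all }f\in\mathcal F,\ t\le T.$$

For large $N$, the two right-hand sides sum to at most $\tau$. Consider the implementation that follows this list as long as step 1 permits, and uses an exact minimizer afterwards. It follows the whole list with probability at least $1/2$. Its expected regret is at least $3/8$.

*Part (c).* Take solutions $z_s$ for $s\in\{0,1\}^b$ and probes $y_1,\dots,y_b$. Set $k(z_s,y_l)=k(y_l,z_s)=s_l/2$, and let $k$ vanish on all other pairs of distinct responses. All nonzero values of $1-k$ lie in $\{1/2,1\}$, so $1-k$ is a metric.

Querying each probe $O(\log b)$ times recovers $s$ with probability at least $1-1/b$. For a proper learner and uniform $s$, Lemma 1 with $f_0=0$ bounds the average total variation by $T2^{-b}\le1/4$. Every fixed response has average reward at most $1/4$. The average regret is therefore at least $1/2$. ∎

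## E Proofs for Section 5

### E.1 Two Properties of the Modulus

**Lemma 6.**

(a) If a random variable $S\ge0$ satisfies $\mathbb ES^2\le s^2$, then $\mathbb E\,\omega(S)\le2\omega(s)$.

(b) Let $g$ be a random element of $\mathcal G_x$ and let $\bar q=\mathbb Eq_g$. For $\sigma$-fields $\mathcal H\subset\mathcal H'$, put $D(y)=\mathbb E[g(y)|\mathcal H']-\mathbb E[g(y)|\mathcal H]$. Then, for every fixed $y$,
$$\mathbb E|D(y)|\le\omega\Big(\big(\mathbb E\textstyle\int D^2\,d\bar q\big)^{1/2}\Big).$$

*Proof.* (a) The case $s=0$ is immediate, so let $s>0$. Moving $P_+$ and $P_-$ towards their average multiplies $\bar g_+-\bar g_-$ by any chosen $u\in[0,1]$ and preserves $\bar q$. Thus $\omega(uS)\ge u\,\omega(S)$. Since $\omega$ is nondecreasing, $\omega(S)\le\omega(s)(1+S/s)$. Take expectations.

(b) Let $h=\operatorname{sign}D(y)$ and $h'=(h-\mathbb E[h|\mathcal H])/2$. Then $|h'|\le1$ and $\mathbb Eh'=0$. Let $P_\pm$ be the law of $g$ after reweighting by $1\pm h'$. The average of $P_+$ and $P_-$ is the law of $g$, so they induce the response distribution $\bar q$. For every $y'$,
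$$(\bar g_+-\bar g_-)(y')=2\,\mathbb E[h'g(y')]=\mathbb E[hD(y')].$$
This equals $\mathbb E|D(y)|$ at $y'=y$, and its square is at most $\mathbb ED(y')^2$ everywhere. Apply Definition 3. ∎

### E.2 Proof of Theorem 4

We find a round in which Algorithm 2 learns almost nothing about a set of imaginary future prompts. We then show that a competitor, run on those prompts, does almost as well when its grades are generated from the posterior mean. Write $f=f^\star$ and $s^2=2n\log\mathcal N(\xi)/T$.

*A round with little information.* Draw $x_1,\dots,x_{n+1}$ from $\nu$, independently of each other, of $f$, and of the run of Algorithm 2. Let $\hat g_j$ be a nearest point to $f(x_j,\cdot)$ in a fixed $[0,1]$-valued $\xi$-net of $\mathcal G_{x_j}$. Put
$$W_k=(x_j,\hat g_j)_{k<j\le n+1},\qquad W=W_1.$$

Let $H_t=(X_i,Y_i,R_i)_{i\le t}$. The $x_j$ are independent of $H_T$. Given the $x_j$, the variable $W$ takes at most $\mathcal N(\xi)^n$ values. Hence $I(W;H_T)\le n\log\mathcal N(\xi)$. By the chain rule, some $t\le T$ has
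$$I(W;X_t,Y_t,R_t\mid H_{t-1})\le s^2/2.$$

Fix this $t$ and put
$$H=H_{t-1},\qquad\bar f=\mathbb E[f|H],\qquad D=\mathbb E[f|H,W]-\bar f.$$
Given $H$, the query $(X_t,Y_t)$ is independent of $(f,W)$. By Pinsker's inequality, the information above is at least $2(1-2\eta)^2\,\mathbb ED(X_t,Y_t)^2$. Since $\eta\le1/4$,
$$\mathbb ED(X_t,Y_t)^2\le s^2.\tag{8}$$

*From sampled responses to all responses.* In the on-policy version, the law of $Y_t$ given $H$ and $X_t=x$ is $\mathbb E[q_{f(x,\cdot)}|H]$. Apply Lemma 6(b) under the conditional law given $H$, with $\mathcal H$ trivial and $\mathcal H'=\sigma(W)$. Then apply Lemma 6(a) and (8). We obtain
$$\mathbb E_H\,\mathbb E_{x\sim\nu}\sup_y\mathbb E\big[|D(x,y)|\,\big|\,H\big]\le2\omega(s).\tag{9}$$

In the offline version, the law of $Y_t$ is $\mathbb Eq_{f(x,\cdot)}$. Apply the lemma without conditioning, with $\mathcal H=\sigma(H)$ and $\mathcal H'=\sigma(H,W)$. We obtain
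$$\mathbb E_{x\sim\nu}\sup_y\mathbb E|D(x,y)|\le2\omega(s).\tag{10}$$

*Hybrid experiments.* Fix a competitor with $n$ queries. We may assume that its output satisfies $\rho\,\mathrm{KL}(\hat\pi(\cdot|x)\|\mu(\cdot|x))\le1$ for all $x$. Indeed, replacing the output by $\mu$ wherever this fails can only increase its value.

In experiment $k\in\{0,\dots,n\}$, run the competitor on the prompts $x_1,\dots,x_n$. Generate its $j$-th grade from $\bar f(x_j,\cdot)$ if $j\le k$, and from $\hat g_j$ otherwise. Let $U_k$ be the expectation of the payoff
$$\int\hat g_{n+1}\,d\hat\pi(\cdot|x_{n+1})-\rho\,\mathrm{KL}\big(\hat\pi(\cdot|x_{n+1})\,\|\,\mu(\cdot|x_{n+1})\big)\in[-1,1].$$
Couple the grades as in Lemma 1. The true Bayes value of the competitor is then at most $U_0+(2n+1)\xi$.

*One step.* Experiments $k-1$ and $k$ coincide up to the $k$-th query $(x_k,y_k)$. Let $V$ collect the competitor's randomness and its transcript up to and including that query. Then $V$ is a function of $H$, $x_1,\dots,x_k$ and independent coins. Given $H$, it is independent of $(f,W_k)$.

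In both experiments, the conditional expected payoff is the same function of $V$, $W_k$ and the $k$-th grade. Given $(H,V,W_k)$, the two means of this grade differ by at most $\xi+|D_k(x_k,y_k)|$, where
$$D_k=\mathbb E[f|H,W_k]-\bar f=\mathbb E[D|H,W_k].$$
For fixed $(x,y)$, Jensen's inequality gives $\mathbb E[|D_k(x,y)|\mid H]\le\mathbb E[|D(x,y)|\mid H]$. The conditional independence of $V$ and (9) therefore give $\mathbb E|D_k(x_k,y_k)|\le2\omega(s)$.

For a nonadaptive competitor, $(x_k,y_k)$ is independent of $(H,W_k)$. In the offline case, (10) then gives the same bound. In both cases,
$$U_{k-1}-U_k\le2\xi+4\omega(s).$$

*Conclusion.* In experiment $n$, the output is independent of $(f,x_{n+1})$ given $H$. With $J^*(\cdot)=\sup_\pi J_\rho(\pi;\cdot)$, it follows that $U_n\le\xi+\mathbb EJ^*(\bar f)$.

The function $J^*$ is convex and $\bar f=\mathbb E[\bar f_T|H]$. Hence $\mathbb EJ^*(\bar f)\le\mathbb EJ^*(\bar f_T)$, which is the Bayes value of Algorithm 2. The competitor exceeds this value by at most $(4n+2)\xi+4n\omega(s)\le\Gamma$. ∎

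### E.3 Proofs of Theorem 5 and Corollary 1

*The prior.* Choose $P_\pm$ and a response $y_0$ such that $\|\bar g_+-\bar g_-\|_{L^2(\bar q)}\le s$ and $|\bar g_+(y_0)-\bar g_-(y_0)|>a$. Let $b=\lceil\log_2(1/s)\rceil$, and draw a uniform key $\sigma\in\{+,-\}^b$.

With probability $1/2$ the prompt is the *lock*, an exact-match prompt with answer $\sigma$. Otherwise it is a uniformly chosen *clue* $(j,u)\in[b]\times[K]$, where $K$ is large. Given $\sigma$, the rewards of the clues are independent, and that of $(j,u)$ has law $P_{\sigma_j}$. Put $v=\frac12(\max\bar g_++\max\bar g_-)$.

*The competitor.* It queries $y_0$ on every clue. On distinct clues with first coordinate $j$, its debiased grades are independent with mean $\bar g_{\sigma_j}(y_0)$. For large $K$, Hoeffding's inequality shows that $O(a^{-2}b\log b)$ rounds recover $\sigma$ with probability at least $7/8$.

It then outputs the recovered key on the lock, and a maximizer of the corresponding $\bar g_\pm$ on each clue. With the true key this policy has Bayes value $1/2+v/2$. The competitor's value is therefore at least $3/8+v/2$.

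*Algorithm 2.* On a new clue, its response distribution is a mixture of $\mathbb E_{P_+}q_g$ and $\mathbb E_{P_-}q_g$, so it is at most $2\bar q$. Given $\sigma$, the grade there has the law generated by $\bar g_{\sigma_j}$.

Couple the run with a null run that uses reward $(\bar g_++\bar g_-)/2$ on clues and $0$ on the lock. If the null history becomes impossible under the prior, let the null run sample from the prior. The null run is independent of $\sigma$.

Until a clue repeats, the first disagreement occurs in any given round with probability at most $s$, on average over $\sigma$. On a clue this probability is at most $\int\frac12|\bar g_+-\bar g_-|\,d(2\bar q)\le s$. On the lock it is at most $2^{-b}\le s$.

A clue repeats with probability at most $T^2/K$. The output therefore opens the lock with probability at most
$$2^{-b}+Ts+T^2/K\le1/8+T^2/K.$$
On an unseen clue, its expected reward given $\sigma$ and the data is at most $\max\bar g_{\sigma_j}$. The seen clues form a fraction at most $T/K$ of all clues. For large $K$, its Bayes value is thus at most $1/8+v/2$. This proves Theorem 5. ∎

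*Proof of Corollary 1.* Suppose that $\omega(s)\le C's^\kappa$. Exact-match prompts have modulus at most $\sqrt{2s}$, by Proposition 2(a), and covering number at most $2^b$. Theorem 4 with $\xi=\varepsilon/(12n)$ gives polynomial competitiveness.

Conversely, suppose competitiveness holds with constant $C$, and let $s$ be small with $\omega(s)>0$. Apply Theorem 5 with $a=\omega(s)/2$, and take $\varepsilon=1/8$. This forces $\lfloor1/(16s)\rfloor<(16bn)^C$, where $b=O(\log(1/s))$ and $n=O(\omega(s)^{-2}\log^2(1/s))$. Rearranging gives $\omega(s)\le C's^{1/(4C)}$ for small $s$. The remaining $s$ are covered by $\omega\le1$. ∎

### E.4 Proof of Proposition 2

Fix $P_\pm$ such that $\Delta=\bar g_+-\bar g_-$ satisfies $\|\Delta\|_{L^2(\bar q)}\le s$.

*Part (a).* Let $v=(\mathbb E_{P_+}-\mathbb E_{P_-})\sum_ja_j\phi(z_j)$. Then $\Delta(y)=\langle\phi(y),v\rangle$, and
$$\|\Delta\|_\infty^2\le\|v\|^2=(\mathbb E_{P_+}-\mathbb E_{P_-})\sum_ja_j\Delta(z_j)\le2r\int|\Delta|\,d\bar q\le2rs.$$

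*Part (b).* We use only the following consequences of the definition of the class. Responses are points of $[0,1]^d$, and a prefix of depth $h$ is a dyadic cube of side $2^{-h}$. A reward is $g=\frac12(1+\sum_{i\ge1}c_ih_i)$, with $c_i\propto i^{-\gamma}$, $\gamma>1$, $\sum_ic_i=1$ and $|h_i|\le1$.

There are nested dyadic cubes $C_i$ of depths $L_i$, with $L_0=0$ and $1\le L_i-L_{i-1}\le\bar\ell$. The level $h_i$ vanishes outside $C_{i-1}$ and satisfies
$$|h_i(y)-h_i(y')|\le\lambda\big(2^{L_{i-1}}\|y-y'\|_\infty\big)^\beta$$
for a fixed $\beta\in(0,1]$. The optimal prefix $Q_h(g)$ is the cube of depth $h$ that contains $C_i$ for all large $i$.

*Covering.* Keep the first $O(\xi^{-1/(\gamma-1)})$ levels. Each has boundedly many choices of cube, given the previous one. Its rescaled shape lies in a bounded $\beta$-Hölder ball, whose sup-norm entropy is $O(\xi^{-d/\beta})$ (Kolmogorov and Tikhomirov, 1959). Hence $\log\mathcal N(\xi)\le C\xi^{-1/(\gamma-1)-d/\beta}$.

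*Choice of a cube.* Fix a response $y$ and $u\in(0,1)$. Put
$$S=\lceil\beta^{-1}\log_2(1/u)\rceil,\qquad H=\lceil u^{-1/(\gamma-1)}\rceil,\qquad\bar P=\tfrac12(P_++P_-).$$
Let $j(g)$ be the largest $h\le H$ with $y\in Q_h(g)$. Let $j$ be the largest integer with $\bar P(j(g)\ge j)\ge u$, so that $\bar P(j(g)>j)<u$. Let $Q$ be the cube of depth $j+S$ that contains $y$.

Whenever $j(g)\ge j$, we have $Q\subset Q_j(g)$. Therefore
$$\bar q(Q)\ge\frac{u\,2^{-dS}}{(H+2)^2}\ge c\,u^{\kappa_0},\qquad\kappa_0=1+\frac d\beta+\frac2{\gamma-1}.$$

*Oscillation.* Suppose that $j(g)\le j$. The levels with $L_{i-1}\le j$ together vary by at most $\lambda2^{-\beta S}\le\lambda u$ on $Q$. If $j<H$, then $Q$ is disjoint from $Q_{j+1}(g)$, so the other levels vanish on $Q$. If $j=H$, the other levels have $i>H/\bar\ell$ and total weight $O(H^{1-\gamma})=O(u)$.

Thus $g$ varies by $O(u)$ on $Q$, outside an event of $\bar P$-probability less than $u$. It follows that $|\Delta(y)-\Delta(y')|\le Cu$ for all $y'\in Q$. Averaging over $y'\sim\bar q(\cdot|Q)$ gives
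$$|\Delta(y)|\le Cu+\frac s{\sqrt{\bar q(Q)}}\le Cu+Cs\,u^{-\kappa_0/2}.$$
For $s\in(0,1)$, choose $u=s^{2/(2+\kappa_0)}$. This proves the claim with $\kappa=2/(2+\kappa_0)$. ∎

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. J. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. *COLT*, 2025.

A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13, 2012.

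S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. PAC learning with bandit feedback: Sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026.

A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy, and D. J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

J. Kim, J. Yun, J. D. Lee, and K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2), 1959.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

A. Mousavi-Hosseini and M. A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.

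N. Nishikawa and T. Suzuki. Reinforcement learning for hierarchical reasoning rewards: Minimax-optimal rates with Transformers. arXiv:2610.08561, 2026.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics*, 52(6), 2024.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 66(1), 2018.

M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

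A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

B. Szörényi. Characterizing statistical query learning: Simplified notions and proofs. *ALT*, 2009.

W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.

Z. Wang, H. Hong, and H. Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.

T. Xie, D. J. Foster, A. Krishnamurthy, C. Rosset, A. Awadallah, and A. Rakhlin. Exploratory preference optimization: Harnessing implicit Q\*-approximation for sample-efficient RLHF. *ICLR*, 2025.

T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4(2), 2022.
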